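# A Domain-Cutoff Trichotomy for Doubly-Unbounded Agreement-Based Systems over Symmetric Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Services built on consensus and leader election are usually unbounded both in their number of processes and in their data. Wagner, Jaber and Samanta asked when the verification of such *doubly-unbounded* distributed agreement-based (DAB) systems reduces to checking a finite instance. They proposed a sufficient condition for programs over scalarsets.

We determine exactly which symmetric data types admit a computable reduction for all programs. Here a symmetric type is a finite or ω-categorical structure with finitely many guard predicates and no operations. Processes are anonymous, may crash, and may have any number of variables, and specifications are safety properties. Every symmetric type falls into one of three classes. In the first, domain cutoffs are bounded by a constant. In the second, the type behaves like pure disequality, and domain cutoffs have a computable bound but no primitive recursive one. In the third, verification is undecidable. The class can be computed for types defined by comparing the fields of records. We also show that disequality guards remain decidable together with arbitrary polynomial arithmetic on integers, and that verification is then complete for hyper-Ackermannian time.

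## 1 Introduction

Treating agreement protocols as atomic primitives makes it possible to verify some distributed services for every number of processes, provided that each process is finite-state [1]. Wagner, Jaber and Samanta [2] set out to remove this proviso. They use the symmetry of scalarsets [3] and a static analysis of bounded regions to propose a *domain cutoff*: a number of data values that suffices to expose every violation, however many processes there are.

Their condition concerns individual programs over one kind of data. It leaves open which data types a modeling language can offer if all of its programs are to be verified automatically. We answer this question for all symmetric data types, which include scalarsets, dense orders, homogeneous graphs, and records of these, with any finite choice of invariant guards. The answer rests on three notions.

***Finite Types.*** Some infinite types satisfy the same conjunctions of guards as a finite type. Their programs are finite-state in effect.

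***Disequality Types.*** Other types can demand that many values be different, but can never confirm that two values are the same. They may need a great many values, but their cutoffs have a computable bound.

***Keys.*** A type has keys if its guards can certify that tuples are apart and can later recognize a tuple again. Processes can then form linked lists and simulate counter machines.

Our main result is that nothing else occurs. We make the following contributions.

1. **Trichotomy (Sec. 4).** Every symmetric type is equivalent to a finite type, is equivalent to a disequality type, or has keys. Verification is decidable, and domain cutoffs are computably bounded, exactly when there are no keys. No symmetric type has domain cutoffs that are unbounded but of primitive recursive growth.
2. **Determining the class (Sec. 5).** We give an algorithm that classifies every type whose values are records of rationals and whose guards are Boolean combinations of comparisons between fields.
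3. **Arithmetic (Sec. 6).** For integer programs with polynomial updates and only disequality guards, we prove process and domain cutoffs and show that verification is $\mathbf F_{\omega^\omega}$-complete. This also supplies the upper bound in the trichotomy.

The trichotomy concerns all programs over a type, so particular programs over a type with keys may still have small cutoffs. In the middle class we prove upper and lower bounds on the cutoffs, but we do not determine their exact growth.

## 2 Illustrative Overview

### 2.1 Motivation: Extending a Consortium

***Consortium.*** In the running example of [2], the actors elect a committee. The committee agrees on a motion received from the environment, and one member broadcasts the decision. Safety fails if two actors finish a round with different decisions. Values are only read, copied and, in the specification, found to differ. Consortium is therefore a program over $(\mathbb N;\neq)$.

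***Three Extensions.*** A designer might let each actor remember some past decisions and accept only decisions that differ from them. She might let actors look up a decision by equality. Or she might give motions priorities and compare them with $<$. The first extension stays within $(\mathbb N;\neq)$, where every program can be verified. The other two move to types over which verification is undecidable.

### 2.2 Contributions

***Hidden Equality Tests.*** The type $(\mathbb Q;<)$ has no equality guard, but a program can build one. It represents a name by an interval. When it creates a name, it makes every surviving process confirm that the stored intervals lie to the left of the new one. Two stored intervals can then overlap only if they are copies of the same name.

***The Classification.*** We show that such a construction is possible in every symmetric type that is not equivalent to a disequality type. The table lists some instances.

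| Class | Examples | Domain cutoffs | Verification |
|---|---|---|---|
| I | finite types, $(\mathbb N;=)$, $(\mathbb Q;\le)$ | bounded by a constant | decidable |
| II | $(\mathbb N;\ne)$, adjacency in the random graph | at most hyper-Ackermannian, no primitive recursive bound | decidable |
| III | $(\mathbb N;=,\ne)$, $(\mathbb Q;<)$, adjacency in the generic triangle-free graph | no computable bound | undecidable |

## 3 Problem Definition

### 3.1 DAB Systems over a Data Type

***Data Types.*** A *data type* $\mathbb A$ is a nonempty countable set $A$ with finitely many operations and finitely many relations, called *guard predicates*. An *atom* applies a guard predicate to terms. A *guard* is a finite, possibly empty, conjunction of atoms. Disjunction is expressed by nondeterminism. Equality, or the negation of a predicate, is available only if it is itself a guard predicate.

A type is *symmetric* if it has no operations and, for every $m$, its automorphism group has finitely many orbits on $A^m$. Equivalently, it is a finite or ω-categorical relational structure.

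***Programs.*** A program $P$ has a finite set $L$ of locations, an initial location, $k$ variables per process, and finitely many *events* and *violations*. An event consists of:

- one or more *initiator roles*, each with a source location, a target location and an update;
- finitely many *inputs*;
- a guard over the inputs and the initiators' variables;
- finitely many *handlers*, each with a source location, a guard, an update and a target location.

An update assigns terms to the variables of one process. Terms range over the inputs and the initiators' variables. In a handler they may also use the variables of the handling process. A violation consists of $m\ge1$ locations and a guard over the variables of $m$ processes. The size $|P|$ is the length of the program text, with terms written as trees.

***Semantics.*** A global state is a finite set of processes, each with a location and $k$ values. A step selects an event, distinct initiators at its source locations, and input values that satisfy its guard. The initiators perform their updates and move. At the same time, every other process either executes an enabled handler or *crashes* and disappears. A state is *bad* if some distinct processes occupy the locations of a violation and satisfy its guard.

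Rendezvous is an event with two initiators and handlers that change nothing. Broadcast has one initiator. In a partition the initiators are the winners, and in consensus they are the proposers of the decided values. Participant sets are determined by locations. We do not model the sets of process identifiers available in Mercury [1].

If every process always has an enabled handler, crashes do not affect safety, since a crashed process could keep running unnoticed. Conversely, a crash can be modeled as a move to a sink location. Our results therefore also hold for failure-free systems with non-blocking receives.

### 3.2 The Parameterized Verification Problem

The system $\mathcal M_{\mathbb A}(n)$ starts with $n$ processes in the initial location, holding arbitrary values. It is *safe* if it reaches no bad state. The problem $\mathrm{PMCP}(\mathbb A)$ asks, given $P$, whether $\mathcal M_{\mathbb A}(n)$ is safe for all $n$. An unsafe system stays unsafe when processes are added.

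***Cutoffs.*** The *process cutoff* of $P$ is the least $n$ for which $\mathcal M_{\mathbb A}(n)$ is unsafe, or $1$ if there is none. For a type without operations, the *domain cutoff* is the least size of a nonempty $B\subseteq A$ such that restricting all values to $B$ preserves the verdict for every $n$. For an unsafe program, this is the least number of values in an unsafe execution at the process cutoff. Both cutoffs always exist. The question is how they can be bounded in terms of $|P|$.

We use the fast-growing functions $F_\alpha$ and classes $\mathbf F_\alpha$ of [4]. A function is *hyper-Ackermannian* if it is at most $F_{\omega^\omega}\circ r$ for a multiply recursive $r$. Such bounds are closed under composition with elementary functions on either side, and $\mathbf F_{\omega^\omega}$ is the corresponding time class.

***Equivalent Types.*** Two types without operations and with the same predicate names are *equivalent*, written $\mathbb A\equiv\mathbb B$, if the same guards are satisfiable in them. In other words, every finite substructure of either type maps homomorphically to the other.

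**Lemma 1.** *Over equivalent types, a program has the same verdict for each $n$ and the same cutoffs.*

*Proof.* An unsafe execution uses finitely many values. Applying a homomorphism to them gives an unsafe execution over the other type, with the same processes and no more values. ∎

## 4 Domain Cutoffs for Symmetric Data Types

***Disequality Types.*** The values of a *disequality type* are pairs $(\gamma,n)\in\Gamma\times\mathbb N$, where $\Gamma$ is a finite set of *colors*. There are no operations. Each guard predicate is a positive Boolean combination of conditions "argument $i$ has color $\gamma$" and "arguments $i$ and $j$ have different numbers". Equivalently, a true atom stays true when the numbers are changed, as long as arguments with different numbers keep different numbers. Every finite type is equivalent to a disequality type that ignores the numbers.

***Keys.*** A *test* is a guard in which some variables are existentially quantified. An event can evaluate a test by reading the witnesses as inputs. A type *has keys* if there are tests $\mathit{match}(\bar z,\bar x,\bar y)$ and $\mathit{apart}(\bar z,\bar x,\bar y)$, with $|\bar x|=|\bar y|$, such that:

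- **(K1)** $\mathit{apart}(\bar z,\bar x,\bar y)$ is inconsistent with $\mathit{match}(\bar z,\bar x,\bar y)$, and also with $\mathit{match}(\bar z,\bar y,\bar x)$.
- **(K2)** For every $N$ there are $\bar c,\bar a_1,\dots,\bar a_N$ such that $\mathit{match}(\bar c,\bar a_i,\bar a_i)$ holds for all $i$ and $\mathit{apart}(\bar c,\bar a_i,\bar a_j)$ holds for all $i<j$.

**Theorem 1.** *For every symmetric data type $\mathbb A$, exactly one of the following holds.*

- **(I)** *$\mathbb A$ is equivalent to a finite type. Then $\mathrm{PMCP}(\mathbb A)$ is decidable and domain cutoffs are bounded by a constant.*
- **(II)** *$\mathbb A$ is equivalent to a disequality type but to no finite type. Then $\mathrm{PMCP}(\mathbb A)$ is decidable and both cutoffs have hyper-Ackermannian bounds, but domain cutoffs have no primitive recursive bound.*
- **(III)** *$\mathbb A$ has keys. Then $\mathrm{PMCP}(\mathbb A)$ is undecidable and neither cutoff has a computable bound.*

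The theorem needs no computability assumption on $\mathbb A$.

*Example 1.* In $(\mathbb N;=)$ and $(\mathbb Q;\le)$, one value satisfies every guard. The random graph has no loops and contains an infinite clique, so its adjacency relation is equivalent to $\neq$. The type $(\mathbb Q;<)$ has keys, given by
$$\mathit{match}:\ x_1<y_2\wedge y_1<x_2,\qquad \mathit{apart}:\ x_2<y_1 .$$
So does the generic triangle-free graph, with
$$\mathit{match}:\ E(x_1,y_2)\wedge E(y_1,x_2),\qquad \mathit{apart}:\ \exists w.\,E(x_1,w)\wedge E(w,y_2).$$
For (K2), take disjoint edges $a_ib_i$ and, for each $i<j$, a new common neighbor of $a_i$ and $b_j$. This graph has no triangle.

### 4.1 Types without Keys

The next lemma is the core of the classification.

**Lemma 2.** *Every symmetric type has keys or is equivalent to a disequality type.*

*Proof.* A program cannot observe that an atom is false. We first pass to an equivalent type in which every false atom has a certificate that a program can check.

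***Enlarging the Guards.*** Call a set of facts $R(\bar u)$, with $\bar u$ in $A$, *consistent* if each finite subset is satisfiable in $\mathbb A$ when its elements are read as variables. Start from the facts true in $\mathbb A$. Enumerate all other facts, and add each one that preserves consistency. The result is a type $\mathbb U\equiv\mathbb A$ on the set $A$ with the following property:

> (∗) For each fact false in $\mathbb U$, there are finitely many facts true in $\mathbb U$ with which it is inconsistent.

For an atom $\theta(x,\bar y)$ and parameters $\bar b$, call $\{u:\theta(u,\bar b)\text{ is false in }\mathbb U\}$ a *zero set*. The variable $x$ may occur any number of times in $\theta$. Up to renaming, there are finitely many such atoms. A *semi-ladder* is an infinite sequence $(\theta_i,a_i,\bar b_i)$ such that, in $\mathbb U$, each $\theta_i(a_i,\bar b_i)$ is true and $\theta_i(a_j,\bar b_i)$ is false whenever $i<j$.

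***Case 1: There Is a Semi-Ladder.*** Pass to a subsequence in which $\theta_i$ is a fixed atom $\theta$, the tuples $(a_i,\bar b_i)$ have a fixed equality pattern, and each coordinate is either constant or injective in $i$. Thin it further so that the non-constant entries of different tuples are disjoint. List the constant entries as $\bar c$ and the other entries of the $i$-th tuple as $\bar d_i$, without repetitions. No element then occurs twice in $\bar c,\bar d_1,\bar d_2,\dots$

There is now a single atom $\alpha(\bar z,\bar x,\bar y)$ such that $\alpha(\bar c,\bar d_i,\bar d_j)$ is the fact $\theta(a_j,\bar b_i)$, for all $i$ and $j$. Define
$$\mathit{match}(\bar z,\bar x,\bar y)\;=\;\alpha(\bar z,\bar x,\bar y)\wedge\alpha(\bar z,\bar y,\bar x).$$

For $i<j$, apply (∗) to the false fact $\alpha(\bar c,\bar d_i,\bar d_j)$. In the resulting true facts, replace $\bar c,\bar d_i,\bar d_j$ by $\bar z,\bar x,\bar y$ and quantify all other elements existentially. Since no element is repeated, each element becomes exactly one variable. We obtain a test $\psi_{ij}(\bar z,\bar x,\bar y)$ that holds in $\mathbb U$ at $(\bar c,\bar d_i,\bar d_j)$ and is inconsistent with $\alpha$ in $\mathbb A$.

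Each test defines a union of orbits in $\mathbb A$, so the $\psi_{ij}$ define only finitely many relations there. By Ramsey's theorem we may assume that they all define the same one. Let $\mathit{apart}$ be any of them. Then (K1) holds. For each $N$, the conjunction of all $\mathit{match}(\bar c,\bar d_i,\bar d_i)$ with $i\le N$ and all $\psi_{ij}(\bar c,\bar d_i,\bar d_j)$ with $i<j\le N$ is true in $\mathbb U$. It is therefore satisfiable in $\mathbb A$, which gives (K2).

***Case 2: There Is No Semi-Ladder.*** Call a nonempty $X\subseteq A$ *irreducible* if, whenever finitely many zero sets cover $X$, one of them contains $X$.

Build a tree of sets with root $A$. If a node $X$ is not irreducible, choose a finite cover by zero sets $Z$ none of which contains $X$, and let the nonempty sets $X\cap Z$ be its children. An infinite branch $X_0\supsetneq X_1\supsetneq\cdots$ would give a semi-ladder, by choosing $a_i\in X_i\setminus X_{i+1}$. By König's lemma the tree is finite. Its leaves $X_\gamma$, $\gamma\in\Gamma$, are irreducible and cover $A$.

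Define a type $\mathbb B$ on $\Gamma\times\mathbb N$ by declaring $R((\gamma_1,n_1),\dots,(\gamma_r,n_r))$ true iff
$$\text{some }(u_1,\dots,u_r)\in R^{\mathbb U}\text{ has }u_i\in X_{\gamma_i}\text{ for all }i,\text{ and }u_i=u_j\text{ whenever }n_i=n_j.\tag{1}$$
Making more numbers different only weakens this requirement, so $\mathbb B$ is a disequality type. Giving each $u\in A$ its own number and a color $\gamma$ with $u\in X_\gamma$ maps $\mathbb U$ homomorphically to $\mathbb B$.

Conversely, take finitely many elements $v_1,\dots,v_m$ of $\mathbb B$. Regard an element of color $\gamma$ as a variable ranging over $X_\gamma$. By (1), each atom true of these elements in $\mathbb B$ is individually satisfiable in $\mathbb U$ within these ranges. We fix the variables one at a time while keeping this property.

To fix $v_t$, choose for each atom a satisfying assignment that extends the values already fixed. With the rest of that assignment unchanged, the values of $v_t$ that falsify the atom form a zero set. This zero set does not contain the range of $v_t$. By irreducibility, some value in the range avoids all these finitely many zero sets, and we choose it.

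When all variables are fixed, all atoms hold together. Hence $\mathbb B\equiv\mathbb U\equiv\mathbb A$. ∎

*Remark.* If the guard predicates are closed under complement, then $\mathbb U=\mathbb A$ and the complement of a zero set is a zero set. The elements of an irreducible set are then interchangeable in every atom. So only classes I and III occur when every guard has an exact else-branch.

### 4.2 Types with Keys

**Lemma 3.** *If a symmetric type $\mathbb A$ has keys, then $\mathrm{PMCP}(\mathbb A)$ is undecidable and neither cutoff has a computable bound.*

*Proof.* We simulate a two-counter machine. The first event elects a leader and moves all other processes to `Idle`. The leader keeps the control state of the machine. It reads $\bar c$, which is the first argument of all tests below, and one tuple, which it stores in $\mathit{bottom}$, $\mathit{top}_1$ and $\mathit{top}_2$. A process at `Cell` stores two tuples, $\mathit{own}$ and $\mathit{below}$. Handlers change nothing unless stated otherwise. The instructions on counter $t$ are simulated as follows.

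- *Zero test.* The leader checks $\mathit{match}(\mathit{top}_t,\mathit{bottom})$.
- *Decrement.* The leader meets a cell with $\mathit{match}(\mathit{own},\mathit{top}_t)$ and sets $\mathit{top}_t:=\mathit{below}$.
- *Increment.* This has three stages.
  1. The leader reads a tuple $\mathit{new}$ and moves all cells to `Pending`.
  2. Any number of pending cells meet the leader in turn. Each checks $\mathit{apart}(\mathit{own},\mathit{new})$ and $\mathit{apart}(\mathit{below},\mathit{new})$, and returns to `Cell`.
  3. The leader checks $\mathit{apart}(v,\mathit{new})$ for $v=\mathit{bottom},\mathit{top}_1,\mathit{top}_2$. It turns an idle process into a cell holding $(\mathit{new},\mathit{top}_t)$ and sets $\mathit{top}_t:=\mathit{new}$. This event has no handler for `Pending`, so unchecked cells crash.

The violation is that the leader is in the halting state. If the machine halts after $N$ increments, then $N+1$ tuples from (K2) give an unsafe execution with $N+1$ processes.

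For the converse, give the initial tuple and the successive tuples $\mathit{new}$ increasing serial numbers, which their copies inherit. The following holds between instructions: any two tuples stored in $\mathit{bottom}$, $\mathit{top}_t$, $\mathit{own}$ or $\mathit{below}$, with serial numbers $i<j$, satisfy $\mathit{apart}$ in that order. Indeed, an increment checks the new tuple against every surviving one, and a decrement only copies. By (K1), a successful $\mathit{match}$ therefore compares tuples with the same serial number.

Give the initial tuple height $0$, and give each new tuple the height of the old $\mathit{top}_t$ plus one. In every cell, $\mathit{own}$ is one higher than $\mathit{below}$. Hence a zero test succeeds only at height $0$, and a decrement lowers a positive height by one. The heights of $\mathit{top}_1$ and $\mathit{top}_2$ thus follow a run of the machine. So the program is unsafe iff the machine halts.

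Each increment uses up an idle process. A computable bound on process cutoffs would bound the counters of a halting run, and so decide halting.

Finally, the converse direction used only (K1), which substructures inherit. Suppose we could compute a bound $d$ on the domain cutoff. Then the machine would halt iff the program is unsafe over some type with at most $d$ values that satisfies (K1). These types can be listed, and PMCP is decidable for a given finite type (Corollary 1 in Sec. 6). This would again decide halting. ∎

### 4.3 The Gap above Finite Types

**Lemma 4.** *If a symmetric type $\mathbb A$ is equivalent to no finite type, then its domain cutoffs have no primitive recursive bound.*

*Proof.* Let $\mathit{diff}(x,y)$ be the disjunction of all tests $\psi(x,y)$ for which $\psi(x,x)$ is unsatisfiable. By symmetry, finitely many disjuncts suffice. We claim that there are arbitrarily large *cliques*, meaning sets whose distinct elements pairwise satisfy $\mathit{diff}$.

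Take a satisfiable guard and a solution whose set $B$ of values is as small as possible. For distinct $a,b\in B$, let $\psi(x,y)$ list all facts true in $B$, with $x$ for $a$, $y$ for $b$, and the other elements quantified. If $\psi(x,x)$ were satisfiable, the guard would have a solution with fewer values. So $B$ is a clique.

If all cliques had size at most $d$, every satisfiable guard would have a solution with at most $d$ values. Choose one tuple from each orbit of $A^d$. Their entries form a finite set into which an automorphism moves each such solution. Then $\mathbb A$ would be equivalent to a finite type. This proves the claim.

Now let $P$ be an unsafe program without variables. Form $P'$, of size $O(|P|)$, by adding one variable and an initial phase in which processes enroll one at a time. As in the increment of Lemma 3, every enrolled process must check $\mathit{diff}$ against the newcomer's value or crash. A final event starts $P$ on the enrolled processes and crashes the others.

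By the claim, $P'$ is unsafe. In each of its unsafe executions, the processes that start $P$ hold pairwise different values. So the domain cutoff of $P'$ is at least the process cutoff of $P$. A primitive recursive bound on domain cutoffs would therefore make PMCP for programs without variables primitive recursive. But that problem is $\mathbf F_\omega$-hard (Lemma 6). ∎

*Proof of Theorem 1.* By Lemma 2, one of the three cases applies. In cases I and II, Lemma 1 and Corollary 1 give decidability and hyper-Ackermannian cutoffs. In case I, Lemma 1 also bounds domain cutoffs by the size of the finite type. Lemma 4 gives the lower bound in case II, and Lemma 3 gives the claims of case III. Undecidability separates III from the other cases. ∎

## 5 Determining the Class of a Data Type

A *record type* has value set $\mathbb Q^d$, no operations, and guard predicates given by Boolean combinations of comparisons $<$ and $=$ between fields of their arguments. Record types are symmetric. They include scalarsets, timestamps, and tuples of these.

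**Theorem 2.** *Given the formulas of a record type $\mathbb A$, one can compute its class in Theorem 1.*

*Proof.* Let $\Gamma$ be the finite set of order types of $d$-tuples, and let $X_\gamma$ be the set of records of order type $\gamma$. Let $r\ge3$ bound the arities of the predicates.

***Two Candidates.*** Define a disequality type $\mathbb A^{\neq}$ on $\Gamma\times\mathbb N$ by (1), with $\mathbb A$ in place of $\mathbb U$. Define a finite type $\mathbb A^{\mathrm{fin}}$ on $\Gamma$ in the same way, omitting the numbers. Both are computable, and $\mathbb A$ maps homomorphically to both.

Suppose that $\mathbb A\equiv\mathbb B$ for a disequality type $\mathbb B$. Take a large finite $X\subseteq\mathbb Q$ and a homomorphism $h:X^d\to\mathbb B$. Apply Ramsey's theorem once for each order type. This gives $Y\subseteq X$ of size $rd$ such that, on $Y^d$, the color of $h(a)$ is a function $\chi$ of the order type of $a$.

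We claim that $(\gamma,n)\mapsto(\chi(\gamma),n)$ is a homomorphism from $\mathbb A^{\neq}$ to $\mathbb B$. A witness $(u_i)$ for (1) can be moved into $Y^d$ by an order automorphism. Its image under $h$ satisfies $R$ and has colors $\chi(\gamma_i)$. Wherever this image has different numbers, we have $u_i\ne u_j$ and hence $n_i\ne n_j$. So $R$ stays true with the numbers $n_i$, as claimed.

Thus $\mathbb A$ is in class I or II iff every finite part of $\mathbb A^{\neq}$ maps to $\mathbb A$. The same argument, with the values of a finite $\mathbb B$ as colors, shows that $\mathbb A$ is in class I iff $\mathbb A^{\mathrm{fin}}$ maps to $\mathbb A$. The latter is a satisfiability question over $(\mathbb Q;<)$, which is decidable.

***A Finite Check.*** View a map $\Gamma\times\{1,\dots,N\}\to\mathbb Q^d$ as a sequence of $N$ rows in $\mathbb Q^{d|\Gamma|}$. Call it *uniform* if all pairs of rows $i<j$ have the same order type. If homomorphisms from these parts of $\mathbb A^{\neq}$ to $\mathbb A$ exist for all $N$, Ramsey's theorem gives a uniform one for $N=r$.

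Conversely, take a uniform homomorphism with $r$ rows, and prescribe its order type for all pairs $i<j$ among $N$ rows. This defines a total preorder on the entries, because consistency and transitivity involve at most three rows. Any realization of it in $\mathbb Q$ is a homomorphism, because an atom involves at most $r$ rows. So it suffices to search for a uniform homomorphism with $r$ rows, which is again decidable. ∎

## 6 Solving PMCP for Disequality Guards

Let $\mathbb Z$ denote the integers with operations $0,1,+,-,\times$ and the single guard predicate $\neq$. Let $\mathbb Z/N$ be the same type modulo $N$. Programs over $\mathbb Z$ can compute arbitrary polynomials of private and agreed values. Their specifications can assert polynomial equalities between processes, such as agreement. This section does not use Secs. 4 and 5.

**Theorem 3.** *$\mathrm{PMCP}(\mathbb Z)$ is $\mathbf F_{\omega^\omega}$-complete. Moreover, there is a computable hyper-Ackermannian function $f$ such that for every program $P$ over $\mathbb Z$:*

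1. *every unsafe $\mathcal M_{\mathbb Z}(n)$ has an unsafe execution of length at most $f(|P|)$;*
2. *the process cutoff is at most $f(|P|)$;*
3. *for all $N\ge f(|P|)$ and all $n$, $\mathcal M_{\mathbb Z}(n)$ is safe iff $\mathcal M_{\mathbb Z/N}(n)$ is safe.*

***Patterns.*** A *pattern* consists of $m\ge1$ locations and a polynomial $p$ in the variables of $m$ processes. Its *size* is $\max(m,\deg p)$. A state *matches* the pattern if $p$ is nonzero on some distinct processes at these locations.

**Lemma 5.** *Let $s\ge |L|,k$. Let $q_0,\dots,q_T$ be states and $\pi_0,\dots,\pi_T$ patterns, where $\pi_j$ has size at most $(3s)^{j+1}$. If each $q_j$ matches $\pi_j$ but no $\pi_i$ with $i<j$, then $T$ has a hyper-Ackermannian bound in $s$.*

*Proof sketch.* If a state avoids a pattern, we can name a few of its processes so that a new equation holds. The equation constrains either the named processes or all remaining processes at one location. An ordinal below $\omega^{\omega^{k+2}}$ measures how many more equations can be added. The full proof is in App. A.1.

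**Lemma 6.** *$\mathrm{PMCP}(\mathbb Z)$ is $\mathbf F_{\omega^\omega}$-hard. For programs without variables, PMCP is $\mathbf F_\omega$-hard.*

The proof is in App. A.2.

*Proof of Theorem 3.* Let $q_T\to\dots\to q_0$ be a shortest unsafe execution of $\mathcal M_{\mathbb Z}(n)$. We construct patterns $\pi_j$ such that $q_j$ matches $\pi_j$ and every state matching $\pi_j$ reaches a bad state in $j$ steps.

A guard $\bigwedge_i t_i\ne t_i'$ holds iff its *guard polynomial* $\prod_i(t_i-t_i')$ is nonzero. So the violation in $q_0$ gives $\pi_0$, of size at most $|P|$.

Given $\pi_j$, consider the step $q_{j+1}\to q_j$. Keep its initiators and the processes on which $q_j$ matches $\pi_j$. Substitute their updates into the polynomial of $\pi_j$. Multiply the result by the guard polynomials of the event and of the handlers these processes used. Then substitute the actual inputs of the step. With the source locations of the kept processes, this is $\pi_{j+1}$.

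The state $q_{j+1}$ matches $\pi_{j+1}$. Any state matching it can repeat the step, crash all other processes, and match $\pi_j$. The size grows by a factor of at most $3|P|$. As the execution is shortest, $q_j$ matches no $\pi_i$ with $i<j$. Lemma 5 now gives item 1.

At most $(T+1)|P|$ processes ever initiate an event or take part in the violation. The others can be removed, which gives item 2.

For item 3, an unsafe execution modulo $N$ lifts to $\mathbb Z$: choose representatives of the initial values and inputs, and note that incongruent integers are different. Conversely, take a shortest unsafe execution over $\mathbb Z$ at the process cutoff, and treat its initial values and inputs as unknowns. The product $Q$ of all guard polynomials that it evaluates is a nonzero integer polynomial. It is given by an expression whose size is elementary in $T$ and $|P|$.

Hence $Q$ is nonzero at a point with coordinates in $\{0,\dots,\deg Q\}$, and its value there has an elementary bound. For every larger modulus $N$, this point gives an unsafe execution modulo $N$. The system stays unsafe with more processes, which proves item 3.

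By items 2 and 3, it suffices to check one finite system of hyper-Ackermannian size. This gives membership in $\mathbf F_{\omega^\omega}$, and Lemma 6 gives hardness. ∎

**Corollary 1.** *PMCP is decidable when a finite type or a disequality type is given as part of the input. For each fixed such type, both cutoffs have hyper-Ackermannian bounds.*

*Proof.* By Lemma 1 it suffices to treat disequality types. Store the colors of the variables in the locations, and guess the initial colors in a first event. Split events, handlers and violations according to colors and disjuncts. After identifying $\mathbb N$ with $\mathbb Z$ as sets, this gives a program over $\mathbb Z$ of at most exponential size, with the same verdict for each $n$. An execution over the disequality type contains only its initial values and inputs, so items 1 and 2 of Theorem 3 bound the domain cutoff. ∎

## 7 Related Work

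***Bounded Number of Processes, Unbounded Data.*** Data independence [5] and scalarsets [3] reduce unbounded domains to finite ones. Müller-Olm and Seidl [6] verify polynomial equalities for sequential programs with disequality guards, by a backward analysis that terminates by Hilbert's basis theorem. Our patterns extend their preconditions to unboundedly many processes.

***Unbounded Number of Processes, Bounded Data.*** Safety is decidable for finite-state broadcast protocols [7], and QuickSilver [1] finds small process cutoffs for a class of DAB systems. Class I consists of the symmetric types that reduce to this setting with one finite domain.

***Doubly-Unbounded Systems.*** The question and the notion of a domain cutoff come from [2]. Our proofs do not use its reduction. Decidability borders are known for several models over fixed data types, including nets with data [8], broadcast networks of register automata [9, 10], and shared-register programs [11]. Linked lists are a standard source of undecidability in this literature, and Lemma 3 adapts them to keys.

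The closest classification question is Lasota's WQO dichotomy conjecture [12], proved for strongly homogeneous 3-graphs in [13]. It concerns Petri nets with one value per token and all first-order guards. We allow any number of values per process and prescribe the guards, which may lack equality and negation. This is what produces class II. Our reduction also uses broadcast, so we make no claim about that conjecture. We know of no earlier classification of this parameterized verification problem over all ω-categorical guard languages.

***Model Theory.*** The type $\mathbb U$ is an equality-free analogue of the existential-positively closed models used in constraint satisfaction [14]. Semi-ladders appear in [15], and the corresponding chain condition goes back to the equations of Pillay and Srour [16]. Case 2 of Lemma 2 adapts the classical decomposition into irreducible sets. The Ramsey argument in Sec. 5 follows the method of canonical functions [17].

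***Finiteness up to Symmetry.*** That no infinite sequence has the property in Lemma 5 follows from the Hilbert basis theorem up to symmetry [18, 19]. Ghosh and Lasota [20] and Ghosh and Lopez [21] generalize that theorem and derive decision procedures, including ones for orbit-finite systems with polynomial updates. Lemma 5 adds a length bound that matches the hardness obtained from [22]. Naming finitely many processes resembles the shifting technique of [23].

## References

1. N. Jaber, C. Wagner, S. Jacobs, M. Kulkarni, R. Samanta. QuickSilver: Modeling and parameterized verification for distributed agreement-based systems. OOPSLA 2021.
2. C. Wagner, N. Jaber, R. Samanta. Bounded verification of doubly-unbounded distributed agreement-based systems. arXiv:2205.06322, 2022. A later version appeared at OOPSLA 2023.
3. C. N. Ip, D. L. Dill. Better verification through symmetry. Formal Methods in System Design 9, 1996.
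4. S. Schmitz. Complexity hierarchies beyond Elementary. ACM Trans. Comput. Theory 8(1), 2016.
5. P. Wolper. Expressing interesting properties of programs in propositional temporal logic. POPL 1986.
6. M. Müller-Olm, H. Seidl. Computing polynomial program invariants. Inf. Process. Lett. 91(5), 2004.
7. J. Esparza, A. Finkel, R. Mayr. On the verification of broadcast protocols. LICS 1999.
8. R. Lazić, T. Newcomb, J. Ouaknine, A. W. Roscoe, J. Worrell. Nets with tokens which carry data. Fundam. Inform. 88(3), 2008.
9. G. Delzanno, A. Sangnier, R. Traverso. Parameterized verification of broadcast networks of register automata. RP 2013.
10. L. Guillou, C. Mascle, N. Waldburger. Parameterized broadcast networks with registers: from NP to the frontiers of decidability. arXiv:2306.01517.
11. P. A. Abdulla, M. F. Atig, A. R. Nair, K. Narayan Kumar, P. Saivasan. Parameterized reachability for register machines with data. arXiv:2610.08009.
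12. S. Lasota. Decidability border for Petri nets with data: WQO dichotomy conjecture. Petri Nets 2016.
13. S. Lasota, R. Piórkowski. WQO dichotomy for 3-graphs. arXiv:1802.07612.
14. M. Bodirsky, M. Hils, B. Martin. On the scope of the universal-algebraic approach to constraint satisfaction. arXiv:0909.5097.
15. G. Fabiański, M. Pilipczuk, S. Siebertz, S. Toruńczyk. Progressive algorithms for domination and independence. STACS 2019.
16. A. Pillay, G. Srour. Closed sets and chain conditions in stable theories. J. Symb. Log. 49(4), 1984.
17. M. Bodirsky, M. Pinsker, T. Tsankov. Decidability of definability. J. Symb. Log. 78(4), 2013.
18. D. E. Cohen. Closure relations, Buchberger's algorithm, and polynomials in infinitely many variables. In Computation Theory and Logic, LNCS 270, 1987.
19. C. J. Hillar, S. Sullivant. Finite Gröbner bases in infinite dimensional polynomial rings and applications. Adv. Math. 229, 2012.
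20. A. Ghosh, S. Lasota. Equivariant ideals of polynomials. arXiv:2402.17604.
21. A. Ghosh, A. Lopez. Computability of equivariant Gröbner bases. arXiv:2507.08990.
22. A. R. Balasubramanian, F. Schmidt. The complexity of nested reset counter systems. LICS 2026, arXiv:2605.14850.
23. J. Draisma, R. H. Eggermont, A. Farooq. Components of symmetric wide-matrix varieties. J. Reine Angew. Math., 2022.
24. S. Schmitz. Complexity bounds for ordinal-based termination. RP 2014.

## A Proofs

### A.1 Sequences of Patterns (Lemma 5)

We use the length function theorem for ordinals [24], together with the comparison of fast-growing hierarchies in [4], in the following form.

> For every increasing primitive recursive $g$, there is a hyper-Ackermannian function of $x$ that bounds the length of every strictly decreasing sequence of ordinals below $\omega^{\omega^\omega}$ whose $j$-th member has all coefficients at most $g^j(x)$ in its hereditary Cantor normal form.

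Polynomials have rational coefficients. Monomials are ordered by degree and then lexicographically. We write $\oplus$ for the natural sum of ordinals.

***Cones.*** Given a list of monomials in $d$ variables, call a monomial *standard* if no member of the list divides it. We only use lists built by appending standard monomials. A *cone* is a set of monomials obtained by fixing some exponents. Its *dimension* is the number of free exponents.

To each list we attach cones that cover its standard monomials. The empty list has the full cone. When $\mu$ is appended, replace each cone that contains a multiple of $\mu$ by all cones obtained by fixing one more exponent to a value below its exponent in $\mu$. There are at most $\deg\mu$ of these, and they cover the non-multiples of $\mu$ in the old cone.

Since $\mu$ was standard, at least one cone is replaced. So the *weight* of the list, defined as $\bigoplus\omega^{\dim}$ over its cones, strictly decreases. If all degrees are at most $e\ge1$, there are at most $e^d$ cones.

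***Frames.*** A *frame* consists of:

- the locations of $r\ge0$ *named* processes, whose $rk$ variables we write as $\bar y$;
- a list $G$ of nonzero polynomials in $\bar y$;
- for each location $\ell$, a list $H_\ell$ of nonzero polynomials in $k$ variables $\bar x$, with coefficients in $\mathbb Q[\bar y]$.

Leading monomials are taken in $\bar y$ for $G$ and in $\bar x$ for $H_\ell$. In each list, every leading monomial must be standard for the preceding ones, so each list has cones and a weight. The *size* of a frame is the maximum of $1$, $r$ and all degrees.

A state *fits* the frame if distinct processes at the named locations can be chosen so that, with their values for $\bar y$:

- every member of $G$ vanishes;
- every member of $H_\ell$ has a nonzero leading coefficient and vanishes on every unnamed process at $\ell$.

Let $\beta<\omega^{k+1}$ be the natural sum of the weights of the lists $H_\ell$. The *rank* of the frame is
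$$\bigoplus_{K\text{ a cone of }G}\omega^{\,\omega\cdot\beta+\dim K}\;<\;\omega^{\omega^{k+2}} .$$
The rank of a finite family of frames is the natural sum of their ranks.

**Claim.** *Suppose that some state fits a frame $\mathcal F$ and matches a pattern $\pi$. Then there is a finite family of frames, of smaller rank than $\mathcal F$, such that every state that fits $\mathcal F$ and does not match $\pi$ fits a member of the family. The number and sizes of its members are elementary in $s$ and the sizes of $\mathcal F$ and $\pi$.*

*Proof.* In the given state, the match uses some named processes and $m\ge0$ unnamed ones, at locations $\ell_1,\dots,\ell_m$. Write the polynomial of $\pi$ accordingly as $p(\bar y,\bar x_1,\dots,\bar x_m)$.

We first reduce $p$. Let $c(\bar y)\,\nu$ be its term with the largest monomial $\nu$ in $\bar x_1,\dots,\bar x_m$ whose part in some block $\bar x_t$ is not standard for $H_{\ell_t}$. Write $\nu=\nu'\cdot\mathrm{lm}(h)(\bar x_t)$ with $h\in H_{\ell_t}$, and replace $p$ by
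$$\mathrm{lc}(h)\,p-c\,\nu'\,h(\bar y,\bar x_t).$$
This removes $\nu$ and introduces only smaller monomials. Repeat until no such term remains, and then reduce every coefficient modulo $G$ by ordinary division. Call the result $\tilde p$.

The number of replacements is at most the number of monomials in $\bar x_1,\dots,\bar x_m$ of degree at most the size of $\pi$. Each adds at most the size of $\mathcal F$ to the degree in $\bar y$. So $\deg\tilde p$ is elementary.

In any state that fits $\mathcal F$, and on any unnamed processes at $\ell_1,\dots,\ell_m$, the value of $\tilde p$ is the value of the original $p$ times a nonzero number. The given state therefore shows that $\tilde p\ne0$. Choose a nonzero coefficient $c_0(\bar y)$ of $\tilde p$. Its leading monomial is standard for $G$. Let $\mathcal F_0$ be $\mathcal F$ with $c_0$ appended to $G$.

Now let $q$ fit $\mathcal F$ and not match $\pi$, and substitute its named values for $\bar y$. If $c_0$ vanishes, then $q$ fits $\mathcal F_0$. Otherwise $\tilde p$ remains a nonzero polynomial. Choose the largest $u$ such that it still remains nonzero after substituting, for $\bar x_1,\dots,\bar x_u$, some distinct unnamed processes at $\ell_1,\dots,\ell_u$. Since $q$ does not match $\pi$, we have $u<m$.

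Regard $\tilde p$ as a polynomial in $\bar x_{u+2},\dots,\bar x_m$. One of its coefficients, say $h'(\bar y,\bar x_1,\dots,\bar x_{u+1})$, is a nonzero polynomial in $\bar x_{u+1}$ after these substitutions. By the maximality of $u$, it vanishes on every remaining unnamed process at $\ell_{u+1}$.

Delete the leading terms of $h'$ in $\bar x_{u+1}$ as long as their coefficients vanish under the substitutions. The new leading monomial is standard for $H_{\ell_{u+1}}$, because $\tilde p$ is reduced. Name the $u$ chosen processes, append the shortened $h'$ to $H_{\ell_{u+1}}$, and replace $G$ by the empty list. The state $q$ fits this frame, and its $\beta$ is smaller than that of $\mathcal F$.

Such a frame is determined by $u$, the coefficient $h'$ and the point of truncation. So their number and sizes are elementary. Let the family consist of these frames and $\mathcal F_0$.

Passing from $\mathcal F$ to $\mathcal F_0$ replaces at least one exponent $\omega\cdot\beta+\dim K$ by finitely many smaller ones. The other frames add finitely many exponents, all below $\omega\cdot\beta$. Hence the rank decreases. ∎

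*Proof of Lemma 5.* We construct families $\mathcal S_0,\dots,\mathcal S_{T+1}$ such that each of $q_j,\dots,q_T$ fits a member of $\mathcal S_j$. Let $\mathcal S_0$ contain only the frame with no named processes and empty lists. To obtain $\mathcal S_{j+1}$, choose a frame in $\mathcal S_j$ that $q_j$ fits, and replace it by the family that the Claim gives for $\pi_j$. No later state matches $\pi_j$, so the invariant is preserved.

The ranks of these families strictly decrease. Their coefficients are bounded by numbers of cones, numbers of named variables, and $k+1$. Each step increases the number and sizes of frames and patterns by at most a fixed elementary function of the previous bounds and $s$. So the coefficients of the $j$-th rank are at most $g^j(g(s))$, for an elementary $g$ independent of $s$. The length function theorem bounds $T$. ∎

### A.2 Hardness (Lemma 6)

A *nested reset counter system* of order $h$ acts on finite unordered labeled trees of height at most $h$. A rule matches the labels of a path from the root and relabels it. It may also do one of the following: extend the path by new nodes, delete the subtree at a non-root node of the path, or delete all subtrees at children of the last node that carry a given label. *Coverability* asks whether a given tree can reach a tree from which a given target is obtained by deleting subtrees. This problem is $\mathbf F_\omega$-complete for $h=1$ and $\mathbf F_{\omega^\omega}$-complete for $h=2$ [22, Theorem 2].

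For $h=2$, elect a leader to represent the root and make the other processes idle. Represent each child of the root by a process whose location records its label. Its variable $x_a$ counts its own children with label $a$. The leader first builds the initial tree. Each rule then becomes an event:

- Matching a grandchild with label $a$ is the guard $x_a\ne0$.
- Creating, deleting or relabeling a grandchild adds or subtracts $1$ in the relevant counters. Resetting grandchildren is $x_a:=0$.
- Creating a child recruits an idle process and initializes its counters. Deleting a child moves its process to a sink.
- Resetting the children with label $a$ omits the handler for that location.

All other handlers change nothing. The target tree becomes a violation. Since counters are nonnegative, a requirement $x_a\ge t$ is the guard $x_a\ne0\wedge\dots\wedge x_a\ne t-1$.

With enough idle processes, every run of the counter system is simulated exactly. Conversely, a crash of the leader stops the simulation, and any other crash at most deletes a subtree. Deleting subtrees cannot help to cover the target, because a rule that applies to a tree also applies to every larger tree and gives a larger result. So the program is unsafe iff the target is coverable. The reduction is polynomial, and for $h=1$ it uses no variables. ∎
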